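# One-Sided Matrix Completion under Arbitrary Informative Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided matrix completion asks for the row space of an $n\times d$ matrix $M$ of rank $r$ when each row shows only $C$ entries, possibly far fewer than $r$. Known guarantees in this regime rely on the observed positions being independent of the values. We remove that assumption. We require only that, with probability $\gamma>0$, the observed part of a row contains a uniformly random set of $C$ entries. Everything else about the missingness is unknown and may depend on $M$.

When the rank is not given, the row space is recoverable if and only if the support of the column factors is *$C$-testable*: every function that agrees with a linear function of bounded norm on each $C$ points is linear. In that case, a polynomial-time algorithm reaches any fixed accuracy from $O(d/\gamma)$ rows. If the directions of the column factors fill an open set, then *three entries per row suffice at every rank, and two do not* unless $r=1$. For well-spread factors and $3\le C<r$, the minimax error is of order $(d/\gamma n)^{1/(r+1-C)}$, down to the spacing of the factors. When entries are observed independently with arbitrary unknown probabilities of order $1/d$, we also recover $T=M^\top M/n$.

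## 1 Introduction

Classical matrix completion recovers a low-rank matrix from a random sample that contains more entries per row than the rank (Candès and Recht, 2009). Many panel datasets are much sparser than this. In the *ultra-sparse regime*, each row shows a constant number $C$ of entries. Individual rows cannot be imputed, but the row space may still be learned.

Cao, Liang and Valiant (2023) showed that two uniformly random entries per row are enough. Zhang, Zhang, Nguyen and Lan (2026) treated every constant $C$, combining the Hájek estimator with gradient descent, and called for a theory of non-uniform sampling. Such a theory is needed in practice. Users choose what to rate, and the choice depends on the rating (Marlin and Zemel, 2009). Survey respondents skip questions because of what the answers would be.

In this paper, we ask whether the row space can be learned when the missingness depends on the matrix in an unknown and arbitrary way. There are two obstacles.

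1. **Averages are biased.** One-sided estimators average $M_{ij}M_{il}$ over the rows that show both entries. These rows are no longer representative, and a row with $C$ entries says too little to estimate its own sampling probabilities.
2. **Interpolation seems to say nothing.** Methods that tolerate adversarial sampling look for a low-rank matrix that fits the observations. When $C\le r$, almost every $r$-dimensional subspace fits them all. Cao et al. (2023) point this out, and explain that independent sampling is what lets their method reject the false subspaces.

*Our key observation is that short linear dependencies among columns survive any selection of rows.* If a combination of three columns is nearly zero in every row, it is nearly zero in the observed rows. If it is not, any fixed rate of random sampling will expose this. The short dependencies can therefore be learned. Whether they determine the row space is a question of local testability. For generic columns it is a real-valued version of the three-query linearity test of Blum, Luby and Rubinfeld (1993).

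**Table 1.** Comparison with closely related results. Our row describes column factors whose directions fill an open set.

| Estimand | Entries per row | Missingness | Main approach (reference) |
|---|---|---|---|
| $T$ | $2$ | Uniform | Nuclear norm (Cao et al., 2023) |
| $T$ | Any constant | Uniform | Hájek estimator (Zhang et al., 2026) |
| $M$ | $\mathrm{poly}(r,\log n)$ | Arbitrary above a uniform floor | Reweighting (Cheng and Ge, 2018; Kelner et al., 2024) |
| Row space | $3$ | Arbitrary above a uniform floor | Local dependencies (this paper) |

**Summary of contributions.**

1. We characterize when the row space is recoverable under arbitrary informative missingness. Whenever it is, a noise-tolerant polynomial-time algorithm recovers it from a number of rows linear in $d$ (Theorems 3.1 and 3.3). The rows need not follow a mixture or any other distributional model.
2. We determine the minimax rate up to constants. For $3\le C<r$ it is $(d/\gamma n)^{1/(r+1-C)}$. For $C=2$ the error is at least of order $1/\log n$, even if the rank is known (Theorem 3.4).
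3. We recover $T$ itself under the Bernoulli sampling of Zhang et al. (2026), with their common probability replaced by arbitrary unknown probabilities of order $1/d$ (Theorem 4.2).

The results are meant for fixed rank. Accuracy $\epsilon$ costs $d\,\epsilon^{-O(r)}$ rows, and our lower bound shows that an exponent linear in $r$ cannot be avoided. The estimator that attains the exact exponent is not known to be efficient.

**Organizations.** Section 2 sets up the problem, and Section 3 states the algorithm and the main results. Section 4 explains the proofs and gives the extension to $T$. Sections 5 and 6 discuss related work and open questions. Appendices A–E contain the complete proofs.

## 2 Preliminaries and Notations

Let $z_1,\dots,z_n\in\mathbb R^r$ be the row factors and $u_1,\dots,u_d\in\mathbb R^r$ the column factors. Let $U$ be the $d\times r$ matrix with rows $u_j$. The row space to be estimated is the span of the columns of $U$.

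**Assumption 2.1 (Factors).** For all $i,j$,
$$|M_{ij}-\langle z_i,u_j\rangle|\le\sigma,\qquad \|u_j\|\le1,\qquad \|z_i\|\le B,\qquad \frac1n\sum_{i=1}^n z_iz_i^\top\succeq I_r .$$

This implies $r\le B^2$. It also implies that, for every $v\in\mathbb R^r$,
$$\#\{i:|\langle z_i,v\rangle|\ge\|v\|/2\}\ \ge\ \frac{3n}{4B^2}. \tag{1}$$
Indeed, for a unit vector $v$, the fraction $\pi$ of such rows satisfies $1\le \frac14+B^2\pi$.

We observe $M_{ij}$ for $j$ in a set $S_i\subseteq[d]$.

**Assumption 2.2 (Sampling floor).** Given $M$ and its factors, there are independent random sets $R_i\subseteq S_i$, where $R_i$ is a uniformly random $C$-subset of $[d]$ with probability $\gamma$ and is empty otherwise. The sets $R_i$ are not observed.

Apart from containing $R_i$, the set $S_i$ may be chosen by an adversary who sees everything. Three examples follow.

- *Nonresponse.* A user is asked about a uniformly random $C$-set. The user answers with a probability in $[\gamma,1]$ that may depend on the answers, and otherwise the row is blank.
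- *Self-selection.* Each user independently picks exactly $C$ items, from any distribution that gives every $C$-set probability at least $\gamma/\binom dC$.
- *Unknown propensities.* Entries are observed independently with arbitrary probabilities $p_{ij}\ge C_-/d$. The assumption then holds for every $C$, with $\gamma=\Pr[\mathrm{Bin}(d,C_-/d)\ge C]$.

For $V\in\mathbb R^{d\times r}$ with rows $v_j$, we measure the error by
$$\mathrm{err}(V,U)=\min_{A\in\mathbb R^{r\times r}}\frac1d\sum_{j=1}^d\|u_j-Av_j\|.$$
This depends on $V$ only through the span of its columns.

**Local testability.** Let $\mathcal U$ be a compact subset of the unit ball that spans $\mathbb R^r$, and let $C\ge2$.

**Definition 2.3.** A function $f:\mathcal U\to\mathbb R$ is *$(C,\Delta)$-locally linear* if
$$\Big|\sum_{k=1}^Cw_kf(x_k)\Big|\le\Big\|\sum_{k=1}^Cw_kx_k\Big\|+\Delta\|w\|_1\qquad\text{for all }x_1,\dots,x_C\in\mathcal U,\ w\in\mathbb R^C .$$
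Let $\omega_C(\Delta)$ be the supremum, over such $f$, of the uniform distance from $f$ to the linear functions on $\mathcal U$. We call $\mathcal U$ *$C$-testable* if $\omega_C(0)=0$.

By the Hahn–Banach theorem, $f$ is $(C,0)$-locally linear exactly when it agrees on every $C$ points with some $\langle\zeta,\cdot\rangle$ with $\|\zeta\|\le1$.

**Lemma 2.4.**

(a) If $\mathcal U$ is $C$-testable, then $\omega_C(\Delta)\to0$ as $\Delta\to0$.

(b) Suppose that $C\ge r+1$, or that $C\ge3$ and $\{\lambda x:\lambda\in\mathbb R,\ x\in\mathcal U\}$ has nonempty interior. Then $\omega_C(\Delta)\le K\Delta$ for a constant $K$ depending on $\mathcal U$.

(c) $\mathcal U$ is not $2$-testable unless it lies on $r$ lines through the origin.

The bound $r+1$ is attained: a set of $r+1$ vectors in general position is not $r$-testable.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\bar v=v/\|v\|$. The matrix $U_S$ consists of the rows of $U$ indexed by $S$. A cap of radius $h$ is the set of unit vectors within distance $h$ of a given one, and $\mathrm{cap}(h)$ is its uniform probability. The letters $K$ and $c$ denote large and small positive constants that may change from line to line. They never depend on $n$, $d$ or $\gamma$.

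## 3 Estimation and Recovery Guarantees

### 3.1 Recovery in Polynomial Time

With $O(d)$ rows, most pairs of columns are never seen together. The algorithm therefore first pools columns that are nearly equal. It then measures the dependencies among the pools and solves for the functions that respect them.

---

**Algorithm 1.** One-sided matrix completion from local dependencies

**Input:** The observed entries of $M$.

**Require:** $B$, $C$, and parameters $\delta,\rho,\eta,\tau\in(0,1/2]$.

1. Call a pair $\{j,l\}$ a *conflict* if some row shows both entries and $|M_{ij}-M_{il}|>6B\delta$. Find $X\in[0,1]^{d\times d}$ with
$$X\succeq0,\qquad X_{jl}=0\text{ on conflicts},\qquad \textstyle\sum_lX_{jl}\ge\rho d\ \text{ for all }j. \tag{2}$$
Put $N_a=\{j:X_{aj}\ge\rho/2\}$.

2. Draw $m=\lceil\frac2\rho\log\frac4{\rho\eta^2}\rceil$ columns independently and uniformly. Call them *pivots*, and let $\mathcal A$ be the set of pivots.

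3. Let $W$ be a $\delta$-net, in $\ell_1$, of the $\ell_1$ unit ball of $\mathbb R^C$. For each $a\in\mathcal A^C$ and $w\in W$, list the tuples $(i;j_1,\dots,j_C)$ with distinct $j_k\in S_i\cap N_{a_k}$. Give each the score $|\sum_kw_kM_{ij_k}|$. Repeatedly select a highest-scoring tuple that shares no column with those already selected. Let $H(a,w)$ be the $\ell$-th selected score, where $\ell=\lfloor\rho\eta d/(8C)\rfloor+1$.

4. Let $\mathcal P$ be the polytope of all $f\in[-1,1]^{\mathcal A}$ with
$$\textstyle|\sum_kw_kf(a_k)|\le4H(a,w)+68B^2\delta\qquad\text{for all }a\in\mathcal A^C,\ w\in W.$$

5. For $k=1,2,\dots$, choose a pivot $b_k$ and $f_k\in\mathcal P$ that maximize $f_k(b_k)$ subject to $f_k(b_1)=\dots=f_k(b_{k-1})=0$. Stop when the maximum is below $\tau$, and set $\hat r=k-1$.

**Output:** $\hat V\in\mathbb R^{d\times\hat r}$, where $\hat v_j=(f_1(a),\dots,f_{\hat r}(a))$ for any pivot $a$ with $j\in N_a$, and $\hat v_j=0$ if there is none.

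---

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold with $C\ge2$ and $\sigma\le\delta$. Suppose also that

- every $u_j$ lies in $\mathcal U$;
- every $x\in\mathcal U$ has at least $\rho d\ge 8C$ column factors within distance $\delta$;
- $\max_{x\in\mathcal U}|\langle\zeta,x\rangle|\ge2\tau$ for every unit vector $\zeta$.

Put $\varepsilon=\delta+\omega_C(40B\delta)$. There is $K=K(B,C,\tau)$ such that, if $\varepsilon\le1/K$ and
$$n\ \ge\ \frac{K\,d}{\gamma\,(\rho\eta)^{C+5}},$$
then the following holds with probability at least $1-\eta-2e^{-d}$. Algorithm 1 returns $\hat r=r$, and some $A$ with $\|A\|\le K$ satisfies $\|u_j-A\hat v_j\|\le K\varepsilon$ for all but $2\eta d$ columns. In particular, $\mathrm{err}(\hat V,U)\le K(\varepsilon+\eta)$.

**Corollary 3.2.** Let the $u_j$ be drawn independently from a distribution $\mu$ with support $\mathcal U$. Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\in(0,1/2)$. In each case below, Algorithm 1 with suitable parameters finds $r$ and has error at most $\epsilon$, with probability at least $1-\epsilon$.

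(a) $\mathcal U$ is $C$-testable, $n\ge Kd/\gamma$, $d\ge K$ and $\sigma\le1/K$, where $K=K(\mu,B,C,\epsilon)$.

(b) $C=3$, $\mathcal U$ is a convex body on which $\mu$ has a density bounded below, and
$$n\ge Kd\,\gamma^{-1}\epsilon^{-8(r+1)},\qquad d\ge K\epsilon^{-r}\log(1/\epsilon),\qquad \sigma\le\epsilon/K,$$
where $K=K(\mu,B)$.

*Algorithmic implications.* The algorithm is not given $r$, $\gamma$ or $\mathcal U$, and it estimates no sampling probability. For fixed $C$, it runs in time polynomial in $n$, $d$ and $1/\delta$. It solves one semidefinite program and polynomially many linear programs. An approximate solution of (2) is enough, since the proof uses only the row sums of $X$ and the bound (3) below.

### 3.2 Necessity of Testability

Without testability, an arbitrarily mild dependence of the response on the values can imitate an entire extra factor.

**Theorem 3.3.** Suppose $\mathcal U$ is not $C$-testable, and let $\gamma<1$. There are a continuous nonlinear function $f$ on $\mathcal U$ and bounded random vectors $z\in\mathbb R^r$ and $z'\in\mathbb R^{r+1}$, both with second moment at least $2I$, with the following property. For all $n$ and all $u_1,\dots,u_d\in\mathcal U$, use independent copies of these vectors to form
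$$M_{ij}=\langle z_i,u_j\rangle,\qquad M'_{ij}=\langle z_i',(u_j,f(u_j))\rangle .$$
There are nonresponse mechanisms, with response probabilities in $[\gamma,1]$, under which $M$ and $M'$ yield identically distributed observations.

If the $u_j$ are drawn from a distribution with support $\mathcal U$, then $(u_j,f(u_j))$ has a nonsingular second moment. So $M$ has rank $r$, while for large $n$ and $d$ the matrix $M'$ has $r+1$ singular values of order $\sqrt{nd}$. After rescaling, both satisfy Assumption 2.1 with high probability, and no number of rows tells them apart. Together with Corollary 3.2(a), this is the characterization stated in the abstract.

### 3.3 Minimax Rates

We now take $\sigma=0$ and give the rank to the estimator. Call $V\in\mathbb R^{d\times r}$ *$(\kappa,h)$-spread* if $\frac12\le\|v_j\|\le1$ for all $j$, and every cap of radius $h$ contains between $d\,\mathrm{cap}(h)/\kappa$ and $\kappa d\,\mathrm{cap}(h)$ of the directions $\bar v_j$.

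Independent uniform directions are $(2,h)$-spread with high probability once
$$h\ge h_d:=K(\log d/d)^{1/(r-1)}.$$
This follows from Chernoff's bound and a union bound over an $(h/K)$-net of centers.

Say that $V$ *fits the data* if for every row $i$ there is $\zeta$ with $\|\zeta\|\le B$ and $M_{ij}=\langle\zeta,v_j\rangle$ for all $j\in S_i$.

**Theorem 3.4.** Let $r\ge2$, $\kappa\ge2$ and $h\le1/8$. Consider the instances that satisfy Assumptions 2.1 and 2.2 with $\sigma=0$ and a $(\kappa,h)$-spread $U$. Constants below depend only on $r,B,\kappa$.

(a) Let $3\le C<r$. With probability at least $1-e^{-d}$, every $(\kappa,h)$-spread $\hat V$ that fits the data satisfies
$$\mathrm{err}(\hat V,U)\le K\Big[\Big(\frac d{\gamma n}\Big)^{1/(r+1-C)}+h\Big].$$

For the next two parts, suppose that $h\ge h_d$, $\gamma\le1/5$, $\gamma n\ge d\ge K$, and $B$ exceeds a constant depending on $r$.

(b) Let $3\le C<r$. For every estimator $\hat V\in\mathbb R^{d\times r}$ there is a nonresponse instance on which, with probability at least $1/3$,
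$$\mathrm{err}(\hat V,U)\ge c\Big(\frac d{\gamma n}\Big)^{1/(r+1-C)}.$$

(c) For $C=2$, the statement in (b) holds with the lower bound $c/\log n$.

The estimator in (a) exists because $U$ itself fits the data. With $h=h_d$, the bounds match whenever
$$d\le\gamma n\le d\,(d/\log d)^{(r+1-C)/(r-1)}.$$
For $C=3$, this range extends to about $d^{2-1/(r-1)}$ rows. A third entry per row thus reduces the sample size from exponential to polynomial in $1/\epsilon$. Each further entry, up to $C=r-1$, saves a factor of $1/\epsilon$.

## 4 Proof Techniques and Extensions

### 4.1 Main Proof Ideas

*Pooling columns without averaging.* A conflict proves that two columns differ, however the row was selected. Extra observations therefore add only valid constraints to (2). The hidden random sets $R_i$ supply enough conflicts to force every feasible $X$ to concentrate on nearly equal columns. We prove this with Grothendieck's inequality, as Guédon and Vershynin (2016) do for sparse graphs.

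*Measuring dependencies.* A pool may contain a few misplaced columns, and the adversary can reveal them as often as it likes. Selecting disjoint tuples lets each one count only once. As a result, $H(a,w)$ estimates $\|\sum_kw_ku_{a_k}\|$ up to a constant factor and an additive $O(\delta)$. A constant factor is enough, because testability is unaffected by rescaling $f$.

*A quantitative linearity test.* Fix $\delta_0\ge h$. Call a set $S$ of at most $C$ columns *bad for $V$* if some $w\in\mathbb R^S$ has
$$\Big\|\sum_{j\in S}w_ju_j\Big\|>2B\Big(\Big\|\sum_{j\in S}w_jv_j\Big\|+\delta_0\|w\|_1\Big).$$
Such a set is nearly dependent in $V$ but not in $U$. Let $\beta(V)$ be the fraction of $C$-sets that are bad.

**Lemma 4.1.** Let $3\le C<r$, let $\|u_j\|\le 1$ for all $j$, and let $V$ be $(\kappa,h)$-spread with $h\le1/8$. Then
$$e(V):=\min_{\|A\|\le2\sqrt r}\frac1d\sum_j\|u_j-Av_j\|\ \le\ K\big(\delta_0+\beta(V)^{1/(r+1-C)}\big).$$

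The exponent arises because $C$ random directions in $\mathbb R^r$ are within $t$ of being dependent with probability about $t^{r+1-C}$. The lower bound uses the same event. On the other $C$-sets, nonresponse can hide a perturbation of order $t$.

### 4.2 Extensions

Under Assumption 2.2 alone, $T$ is not identifiable, since a rare type of user who responds often looks like a common type who responds rarely. When entries are observed independently, the number of entries in a row carries enough information to undo this.

**Theorem 4.2.** Let the $u_j$ be drawn independently from any distribution $\mu$ on the unit ball whose support spans $\mathbb R^r$. Let Assumption 2.1 hold with $\sigma=0$. Suppose the entries are observed independently with unknown probabilities
$$C_-/d\ \le\ p_{ij}\ \le\ C_+/d,\qquad C_->0,$$
which may depend arbitrarily on $M$. For every $\epsilon>0$ there is $K=K(\mu,B,C_\pm,\epsilon)$ such that, if $d\ge K$ and $n\ge Kd$, a polynomial-time estimator satisfies $\|\hat T-T\|_F\le\epsilon d$ with probability at least $1-\epsilon$.

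Here $\|T\|_F$ is of order $d$, so the guarantee is a relative one. The estimator imputes the longer rows and gives them signed weights that depend only on their lengths. The expected weight of every row is close to one, whatever its sampling rate. This device goes back to Good and Toulmin (1956).

## 5 Related Work

The closest works are Cao et al. (2023) and Zhang et al. (2026). The first recovers the row space from order $r^2d\log d$ rows with two entries each. The second recovers $T$ from order $dr^5C^{-2}\epsilon^{-2}\log d$ rows drawn from $r$ common vectors. Spectral methods for very unbalanced matrices appear in Montanari and Sun (2018), Cai et al. (2021) and Stephan and Zhu (2024). Zhu, Wang and Samworth (2022) allow heterogeneous sampling that is independent of the data. When the mask is independent of the values, these methods have much better rank dependence than ours. Theorem 3.4 gives the price of dropping independence.

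Most work on values missing not at random models the mechanism. Examples are propensities of low nuclear norm (Ma and Chen, 2019), propensities that are a function of the entry (Bhattacharya and Chatterjee, 2022), and a second low-rank model for the mask (Chen et al., 2026). Other work uses variables with benign missingness (Sportisse, Boyer and Josse, 2020) or fully observed blocks (Agarwal et al., 2023). Our nonresponse example is a form of the realizable contamination model of Ma et al. (2024); see also Verchand et al. (2026). Logarithmic rates, and lower bounds obtained by reweighting two laws until they agree, are familiar there.

Assumption 2.2 is a semi-random model in the sense of Feige and Kilian (2001). Cheng and Ge (2018) and Kelner et al. (2024) complete matrices in such a model using more than $r$ entries per row. The algebraic theory of Pimentel-Alarcón, Boston and Nowak (2016) also starts at $r+1$ entries, since a shorter row imposes no equation on a generic subspace. We use the inequalities that a short row imposes when its factor is bounded. Program (2) resembles relaxations for semi-random independent sets (McKenzie, Mehta and Trevisan, 2020).

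Lemmas 2.4(b) and 4.1 adapt ideas from the stability of additive functions (Hyers, 1941), linearity testing (Blum et al., 1993), and tests that compare a function with its restrictions to lines (Rubinfeld and Sudan, 1996). To our knowledge, the link between these tests and identifiability under informative missingness is new.

## 6 Conclusion

One-sided matrix completion does not require the missing pattern to be independent of the matrix. Under arbitrary informative missingness, the observations reveal the short linear dependencies among columns. The row space is recoverable exactly when these dependencies determine it, which for generic columns takes three entries per row.

Three questions remain. Can the exponent $r+1-C$ be attained in polynomial time? What is the minimax rate below the spacing $h_d$ of the column factors? What is the optimal dependence on $\epsilon$ in Theorem 4.2?

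## A Proof of Lemma 2.4

**(a)** Let $f_k$ be $(C,\Delta_k)$-locally linear, with $\Delta_k\to0$. Then $|f_k|\le1+\Delta_k$ and $|f_k(x)-f_k(y)|\le\|x-y\|+2\Delta_k$. A subsequence converges on a countable dense set, and hence uniformly on the compact set $\mathcal U$. The limit is $(C,0)$-locally linear, so it is linear. Thus the distances from $f_k$ to the linear functions cannot stay bounded away from zero.

**(b)** We use only the following consequence of local linearity: $|\sum_kw_kf(x_k)|\le\Delta\|w\|_1$ whenever $\sum_kw_kx_k=0$. This property is unchanged when a linear function is subtracted from $f$.

Let $C\ge r+1$. Subtract the linear function that agrees with $f$ on a fixed basis in $\mathcal U$. Every $x\in\mathcal U$ is a combination of this basis with bounded coefficients, so $|f(x)|\le K\Delta$.

Now consider the second case. By Baire's theorem, one of the compact sets $\mathcal U_L=\{\lambda x:|\lambda|\le L,\ x\in\mathcal U\}$, $L=1,2,\dots$, contains an open ball $D$. Extend $f$ to $\mathcal U_L$ by $f(\lambda x)=\lambda f(x)$, fixing one representation of each new point. The property above persists with $L\Delta$ in place of $\Delta$.

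Subtract the linear function that agrees with $f$ on a fixed basis in $D$. Each point of the convex hull of this basis is reached by $r-1$ two-term convex combinations, so $|f|\le K\Delta$ on the hull. Let $x_0$ be its barycenter. For a small fixed $t>0$, every point within distance $t$ of $x_0$ lies in $D$ and is a multiple, by a factor in $(0,2]$, of a point of the hull. Hence $|f|\le K\Delta$ at these points too. Finally, each $x\in\mathcal U$ equals $t^{-1}(x_0+tx)-t^{-1}x_0$, so $|f(x)|\le K\Delta$.

**(c)** If $\mathcal U$ does not lie on $r$ lines, it contains a basis and a nonzero vector $x_0$ parallel to no basis vector. Take an odd Lipschitz function $g$ on the sphere that vanishes at the basis directions but not at $\bar x_0$. Then $f(x)=\|x\|g(\bar x)$ is nonlinear on $\mathcal U$ and Lipschitz on $\mathbb R^r$, and $f(\lambda x)=\lambda f(x)$ for all real $\lambda$. Scale it to be $1$-Lipschitz. Then
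$$|w_1f(x_1)+w_2f(x_2)|=|f(w_1x_1)-f(-w_2x_2)|\le\|w_1x_1+w_2x_2\|. \qquad\square$$

## B Proof of Theorem 3.1

We analyze in turn the pools, the statistics $H$, and the polytope $\mathcal P$. Call a pair $(j,l)$ *far* if $\|u_j-u_l\|>16B\delta$. Put the elements of each $R_i$ in uniformly random order.

### B.1 Pooling the Columns

Take a maximal subset of $\mathcal U$ with pairwise distances greater than $2\delta$. Group the columns into *cells* according to their nearest point in this subset. Each cell has radius at most $2\delta$ and contains at least $\rho d$ columns. For $j,l$ in one cell, $|M_{ij}-M_{il}|\le4B\delta+2\delta\le6B\delta$. Hence the indicator matrix of lying in the same cell is feasible for (2).

**Lemma B.1.** With probability at least $1-e^{-d}$, every feasible $X$ satisfies
$$\sum_{(j,l)\text{ far}}X_{jl}\le\lambda d^2,\qquad \lambda=K\sqrt{d/(\gamma n)}. \tag{3}$$

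*Proof.* Let $Y_i=e_je_l^\top$ if $R_i$ is nonempty and its first two elements $j,l$ satisfy $|M_{ij}-M_{il}|>6B\delta$. Let $Y_i=0$ otherwise, and put $Y=\sum_iY_i$. Then $\langle X,Y\rangle=0$.

If $(j,l)$ is far, then by (1) at least $3n/(4B^2)$ rows have $|M_{ij}-M_{il}|>8B\delta-2\delta\ge6B\delta$. So $\mathbb EY$ is entrywise nonnegative, and it is at least $3\gamma n/(4B^2d^2)$ on far pairs.

For $x,y\in\{\pm1\}^d$, the variables $x^\top Y_iy$ are independent and bounded by one, with second moment at most $\gamma$. Since $\gamma n\ge d$, Bernstein's inequality and a union bound give
$$\max_{x,y}\,x^\top(\mathbb EY-Y)y\le K\sqrt{\gamma nd}$$
with probability at least $1-e^{-d}$. Grothendieck's inequality states that $\langle X,N\rangle\le2\max_{x,y}x^\top Ny$ for every matrix $N$, if $X\succeq0$ and $X_{jj}\le1$ for all $j$. Hence $\langle X,\mathbb EY\rangle\le K\sqrt{\gamma nd}$, which gives (3). $\square$

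The row sums in (2) give $|N_a|\ge\rho d/2$ for every $a$. Also, $j\in N_a$ if and only if $a\in N_j$. Call $j$ an *outlier* if there is a pivot $a$ with $j\in N_a$ and $(a,j)$ far. Given (3), the following events hold together with probability at least $1-\eta$ over the pivots.

- *Every cell contains a pivot.* This fails with probability at most $\rho^{-1}(1-\rho)^m\le\eta/4$. When it holds, every $x\in\mathcal U$ has a pivot $a(x)$ with $\|u_{a(x)}-x\|\le4\delta$.
- *At most $\eta d$ columns lie in no $N_a$ with $a\in\mathcal A$.* Their expected fraction is at most $(1-\rho/2)^m\le\eta^2/4$, so this fails with probability at most $\eta/4$.
- *There are at most $\rho\eta d/(8C)$ outliers.* Their expected number is at most $2m\lambda d/\rho$, so this fails with probability at most $16Cm\lambda/(\rho^2\eta)$. This is at most $\eta/2$, because $\gamma n\ge Kd(\rho\eta)^{-7}$.

### B.2 Measuring the Dependencies

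**Lemma B.2.** With probability at least $1-e^{-d}$, the following holds for all $v\in\mathbb R^r$ and all $A_1,\dots,A_C\subseteq[d]$ of size at least $\rho d/4$. Some row $i$ has $|\langle z_i,v\rangle|\ge\|v\|/4$ and shows distinct columns $j_k\in A_k$, $k=1,\dots,C$.

*Proof.* Take a $1/(4B)$-net of the unit sphere of size at most $(9B)^r$. It suffices to prove the claim for net points $v$, with $1/2$ in place of $1/4$.

By (1), at least $3n/(4B^2)$ rows have $|\langle z_i,v\rangle|\ge1/2$. Since $\rho d\ge8C$, each of them independently has $R_i\in A_1\times\dots\times A_C$ with probability at least $\gamma(\rho/8)^C$. A union bound gives failure probability at most
$$2^{Cd}(9B)^r\exp\Big(-\frac{3\gamma n(\rho/8)^C}{4B^2}\Big)\le e^{-d}. \qquad\square$$

Assume all the events above. Fix $a\in\mathcal A^C$ and $w\in W$, and put $v=\sum_kw_ku_{a_k}$. A listed tuple with no outlier satisfies
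$$\Big|\sum_kw_kM_{ij_k}-\langle z_i,v\rangle\Big|\le16B^2\delta+\delta\le17B^2\delta .$$

Remove from each $N_{a_k}$ the outliers and the columns of the first $\ell-1$ selected tuples (or of all selected tuples, if there are fewer). At least $\rho d/4$ columns remain. Lemma B.2 then gives a further tuple with score at least $\|v\|/4-17B^2\delta$. So the $\ell$-th selection exists and has at least this score.

On the other hand, there are at most $\ell-1$ outliers, so one of the first $\ell$ selected tuples contains none. The selected scores are nonincreasing. Therefore
$$\tfrac14\|v\|-17B^2\delta\ \le\ H(a,w)\ \le\ B\|v\|+17B^2\delta. \tag{4}$$

### B.3 Extracting the Row Space

By the left side of (4), $\mathcal P$ contains the function $a\mapsto\langle\zeta,u_a\rangle$ for every $\|\zeta\|\le1$.

Conversely, let $f\in\mathcal P$. By the right side of (4) and the net property of $W$, for all $a\in\mathcal A^C$ and $\|w\|_1\le1$,
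$$\Big|\sum_kw_kf(a_k)\Big|\le4B\Big\|\sum_kw_ku_{a_k}\Big\|+141B^2\delta. \tag{5}$$
Hence $x\mapsto f(a(x))/(4B)$ is $(C,40B\delta)$-locally linear on $\mathcal U$. It is therefore within $\varepsilon$ of a linear function. Inequality (5) also gives $|f(b)-f(a(u_b))|\le K\delta$ for every pivot $b$. Thus there is $\zeta\in\mathbb R^r$ with
$$|f(b)-\langle\zeta,u_b\rangle|\le K\varepsilon\qquad\text{for all }b\in\mathcal A. \tag{6}$$

Consider Step 5. For $k\le r$, take a unit vector $\zeta$ orthogonal to $u_{b_1},\dots,u_{b_{k-1}}$. Some pivot $b$ has $|\langle\zeta,u_b\rangle|\ge2\tau-4\delta\ge\tau$. So at least $r$ rounds succeed.

Suppose $k\in\{r,r+1\}$ rounds succeed. The matrix $F=(f_t(b_{t'}))_{t,t'\le k}$ is triangular, with entries in $[-1,1]$ and diagonal at least $\tau$. Hence $\|F^{-1}\|\le K$. By (6), $\|F-ZP\|\le K\varepsilon$, where $Z\in\mathbb R^{k\times r}$ has the vectors $\zeta$ for $f_1,\dots,f_k$ as rows, and $P\in\mathbb R^{r\times k}$ has columns $u_{b_1},\dots,u_{b_k}$.

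For small $\varepsilon$, it follows that $ZP$ is invertible and $\|(ZP)^{-1}\|\le K$. This rules out $k=r+1$, so $\hat r=r$. Moreover, $A=Z^{-1}=P(ZP)^{-1}$ has norm at most $K$.

If $j$ is assigned to a pivot $a$ and is not an outlier, then (6) gives
$$\|u_j-A\hat v_j\|\le\|u_j-u_a\|+K\varepsilon\le K\varepsilon.$$
At most $2\eta d$ columns remain, and each has error at most $K$. $\square$

**Proof of Corollary 3.2.** For (a), Lemma 2.4(a) lets us choose $\delta$ and $\eta$ so that the error bound is at most $\epsilon$. Cover $\mathcal U$ by finitely many balls of radius $\delta/2$ centered in $\mathcal U$. Each has positive mass, and we let $\rho$ be half the smallest mass. For large $d$, each ball contains at least $\rho d$ columns with probability close to one. Theorem 3.1 applies.

For (b), Lemma 2.4(b) allows $\delta=\eta=c\epsilon$. The cover has at most $K\delta^{-r}$ balls, and we can take $\rho=c\delta^r$. Chernoff's bound gives the stated condition on $d$, and $(\rho\eta)^{-8}\le K\epsilon^{-8(r+1)}$. $\square$

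## C Proof of Theorem 3.3

Let $f$ be nonlinear and $(C,0)$-locally linear. It is $1$-Lipschitz, and hence continuous. Let $z$ be uniform on the ball of radius $b$ in $\mathbb R^r$. Let $z'=(z,0)$ with probability $1-\pi$, and $z'=(z/2,b/2)$ with probability $\pi$. Choose $\pi>0$ so small that $(1-\pi)/(1+2^r\pi)\ge\gamma$. Then choose $b$ so large that both second moments are at least $2I$.

Fix a $C$-set $S$. There is $\zeta_S$ with $\|\zeta_S\|\le1$ and $f(u_j)=\langle\zeta_S,u_j\rangle$ for all $j\in S$. On $S$, a row of $M$ equals $U_Sz$. A row of $M'$ equals $U_S\tilde z$, where $\tilde z=z$ with probability $1-\pi$ and $\tilde z=(z+b\zeta_S)/2$ otherwise.

The vector $(z+b\zeta_S)/2$ is uniform on a ball of radius $b/2$ inside the support of $z$. So the law of $\tilde z$ has density in $[1-\pi,1+2^r\pi]$ with respect to that of $z$. The density $L_S$ of the law of $U_S\tilde z$ with respect to that of $U_Sz$ is a conditional expectation of this density, and lies in the same interval.

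Let a row of $M'$ respond with the constant probability $1/(1+2^r\pi)$. Let a row of $M$ with values $y$ on $S$ respond with probability $L_S(y)/(1+2^r\pi)$. Both probabilities lie in $[\gamma,1]$. The two models give the same measure on responses $(S,y)$, and therefore the same probability of a blank row. Rows are independent, so the observations have the same law. $\square$

## D Proof of Theorem 3.4

Write $s=r+1-C$ and $\delta_*=(d/\gamma n)^{1/s}$. We prove Lemma 4.1, then the upper bound, and then the two lower bounds.

### D.1 Proof of Lemma 4.1

Given a unit vector $\theta$, choose $J$ uniformly among the columns with $\|\bar v_J-\theta\|\le h$. If $\theta$ is uniform on the sphere, spreadness gives
$$\frac1{\kappa d}\le\Pr[J=j]\le\frac\kappa d\qquad\text{for all }j. \tag{7}$$
Since $h\le1/8$, it follows that every cap of radius $1/2$ contains at least a fraction $c_0=\mathrm{cap}(3/8)/\kappa$ of the directions $\bar v_j$.

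Fix $t\in[\delta_0,1]$. To *evaluate at* a unit vector $x$, draw $\theta$ uniformly from the cap of radius $t$ about $x$, draw $J$ from $\theta$ as above, and set $\psi(x)=u_J/\|v_J\|$. Then $\|\bar v_J-x\|\le2t$ and $\|\psi(x)\|\le2$. If $x$ is uniform, so is $\theta$. Different evaluations use independent randomness.

*Step 1: $\psi$ is nearly linear on a random subspace of dimension $C-1$.* Draw $x_1,\dots,x_{C-1}$ uniformly from the sphere, conditioned on their matrix having smallest singular value at least $1/2$. This event has probability at least $c$. Their span $F$ is a uniformly random subspace. Draw $x_C$ uniformly from the unit sphere of $F$, and evaluate at all $C$ points, obtaining $\theta_k$ and $J_k$.

With respect to the uniform law, $(\theta_1,\dots,\theta_{C-1})$ has density at most $K$. The sphere of $F$ has dimension $C-2$, so the conditional density of $\theta_C$ is at most $Kt^{C-2}/\mathrm{cap}(t)\le Kt^{-s}$. By (7), every tuple $(J_1,\dots,J_C)$ therefore has probability at most $Kt^{-s}d^{-C}$.

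Supersets of bad sets are bad. So $C$ independent uniform columns form a bad set with probability at most $\beta(V)$. Hence $\{J_1,\dots,J_C\}$ is bad with probability at most
$$p_t:=Kt^{-s}\beta(V).$$

Write $x_C=\sum_{k<C}\lambda_kx_k$, and put $\lambda_C=-1$. Then $\|\lambda\|_1\le K$. The weights $w_k=\lambda_k/\|v_{J_k}\|$ satisfy
$$\Big\|\sum_kw_kv_{J_k}\Big\|=\Big\|\sum_k\lambda_k(\bar v_{J_k}-x_k)\Big\|\le Kt.$$
Unless the set is bad, it follows that $\|\sum_k\lambda_k\psi(x_k)\|\le Kt$. Let $A_F$ be the linear map on $F$ with $A_Fx_k=\psi(x_k)$ for $k<C$. We have shown that
$$\Pr\big[\|\psi(x)-A_Fx\|>Kt\big]\le p_t, \tag{8}$$
where, given $F$, the point $x$ is uniform on the sphere of $F$ and independent of $A_F$.

*Step 2: a three-point identity.* Let $(x,y)$ be a uniformly random orthonormal pair, and fix an angle $\phi$. Since $C-1\ge2$, we can draw $F$ uniformly among the $(C-1)$-dimensional subspaces that contain both vectors. Then draw $A_F$ from its conditional law given $F$.

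Given $F$, each of $x$, $y$ and $x\cos\phi+y\sin\phi$ is uniform on the sphere of $F$. Three applications of (8) show that, except with probability $3p_t$,
$$\|\psi(x\cos\phi+y\sin\phi)-\psi(x)\cos\phi-\psi(y)\sin\phi\|\le Kt. \tag{9}$$

*Step 3: one linear map at scale $t$.* Let $q_1,\dots,q_r$ be a uniformly random orthonormal basis, and let $\alpha$ be an independent uniform unit vector. Put $y_1=q_1$, and for $k\ge2$ let $y_k$ be the normalization of $\sum_{l\le k}\alpha_lq_l$.

Given $\alpha$, the pair $(y_k,q_{k+1})$ is a uniformly random orthonormal pair, and $y_{k+1}=y_k\cos\phi_k+q_{k+1}\sin\phi_k$ for a fixed angle $\phi_k$. Applying (9) $r-1$ times gives
$$\Big\|\psi(y_r)-\sum_l\alpha_l\psi(q_l)\Big\|\le Kt$$
except with probability $3rp_t$.

Fix values of the $q_l$ and $\psi(q_l)$ for which the conditional failure probability is at most $3rp_t$. Put $A_t=\sum_l\psi(q_l)q_l^\top$, so that $\|A_t\|\le2\sqrt r$ and $A_ty_r=\sum_l\alpha_l\psi(q_l)$. The point $y_r$ is still uniform. By the lower bound in (7),
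$$\frac1d\#\{j:\|u_j-A_tv_j\|>Kt\}\le Kt^{-s}\beta(V). \tag{10}$$

*Step 4: one linear map for all scales.* Let $t_0=K_0(\delta_0+\beta(V)^{1/s})$, with $K_0$ so large that the right side of (10) is below $c_0/2$ for $t\ge t_0$. If $t_0>1$, the lemma holds with $A=0$.

Otherwise, let $t\in[t_0,1]$, and let $\xi$ be a top right singular vector of $A_t-A_{t_0}$. Some column with $\|\bar v_j-\xi\|\le1/2$ is exceptional in (10) for neither $t$ nor $t_0$. For this column,
$$\tfrac14\|A_t-A_{t_0}\|\le\|(A_t-A_{t_0})v_j\|\le Kt.$$
So (10) holds with $A_{t_0}$ in place of $A_t$, and its right side is at most $K(t_0/t)^s$. All errors are bounded by $K$, and $s\ge2$. Integrating over $t$ gives $e(V)\le Kt_0$. $\square$

### D.2 Proof of Part (a)

Take $\delta_0=\delta_*+h$. We may assume $\delta_0\le c$, since the error never exceeds one.

Fix a spread $V$, and suppose that $\max_j\|\hat v_j-v_j\|\le\delta_0$. Let $S$ be bad for $V$, with witness $w$. By (1), at least $3n/(4B^2)$ rows satisfy
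$$\Big|\sum_{j\in S}w_jM_{ij}\Big|>B\Big(\Big\|\sum_{j\in S}w_jv_j\Big\|+\delta_0\|w\|_1\Big)\ge B\Big\|\sum_{j\in S}w_j\hat v_j\Big\|.$$
This set of rows does not depend on $\hat V$. If one of them has $R_i=S$, then $\hat V$ does not fit the data. By independence of the $R_i$,
$$\Pr[\text{some such }\hat V\text{ fits the data}]\le\exp\Big(-\frac{3\gamma n\,\beta(V)}{4B^2}\Big). \tag{11}$$

Let $\mathcal V_k$ be the set of spread $V$ with $2^k\delta_0<e(V)\le2^{k+1}\delta_0$. We claim that $\mathcal V_k$ contains a $\delta_0$-net of itself, in the maximum row norm, of size at most $(K2^k)^{dr}$.

If $2^k\delta_0\ge c$, this follows from the volume bound $(K/\delta_0)^{dr}$. Otherwise, let $A$ attain $e(V)$. Since $U$ is spread, $\frac1d\sum_j|\langle\xi,u_j\rangle|\ge c_0/4$ for every unit vector $\xi$. For small $c$, this gives
$$\|A^\top\xi\|\ge\frac1d\sum_j|\langle\xi,Av_j\rangle|\ge c_0/8,$$
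so $\|A^{-1}\|\le K$. Round the entries of $A^{-1}$ to multiples of $\delta_0$. There are at most $(K/\delta_0)^{r^2}\le K^d$ outcomes $\tilde A$, because spreadness forces $h\ge c/d$. For one of them, $V$ is within entrywise $\ell_1$ distance $K2^k\delta_0d$ of $U\tilde A^\top$. Such an $\ell_1$ ball meets at most $(K2^k)^{dr}$ grid cubes of side $\delta_0/\sqrt r$. Choosing one point of $\mathcal V_k$ from each cube that meets $\mathcal V_k$ proves the claim.

For $k$ above a constant $k_0$, Lemma 4.1 gives $\beta(V)\ge c(2^k\delta_0)^s$ on $\mathcal V_k$. Also $\gamma n\delta_0^s\ge d$. By (11), the probability that some member of some $\mathcal V_k$ with $k\ge k_0$ fits the data is at most
$$\sum_{k\ge k_0}\exp\big(dr\log(K2^k)-c\,2^{ks}d\big)\le e^{-d},$$
if $k_0$ is large enough. Since $\mathrm{err}(\hat V,U)\le e(\hat V)$, part (a) follows. $\square$

### D.3 Hiding a Perturbation by Nonresponse

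Consider finitely many column matrices $U^b$, one of them indexed by $b=0$, and independent row factors with a common law. For a $C$-set $S$, let $P_{b,S}$ be the law of $U^b_Sz$, with density $g_{b,S}$.

**Lemma D.1.** Let $\gamma\le1/5$. Suppose that, for each $S$, there are at most $2^C$ distinct laws $P_{b,S}$, and that
$$P_{b,S}(E)\le\tfrac32P_{b',S}(E)+\xi_S\qquad\text{for all events }E\text{ and all }b,b'. \tag{12}$$
Then there are nonresponse mechanisms with response probabilities in $[\gamma,1]$, and a way to *flag* some rows and reveal their sets $S$, such that:

- a row is flagged with probability at most $K\gamma\,\mathrm{avg}_S\,\xi_S$;
- the likelihood of an unflagged row does not depend on $b$;
- the likelihood of a flagged row depends on $b$ only through $P_{b,S}$.

*Proof.* Apply (12) to $E=\{g_{b,S}>2g_{b',S}\}$. This gives $P_{b,S}(E)\le\frac34P_{b,S}(E)+\xi_S$, so $P_{b,S}(E)\le4\xi_S$. By (12) again, $E$ has probability at most $7\xi_S$ under each of the laws.

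Let $G_S$ be the set where all the densities are positive and within a factor of two of each other. A union bound gives $m_S:=\max_bP_{b,S}(G_S^c)\le K\xi_S$.

A row with values $y\in G_S$ responds with probability $2\gamma g_{0,S}(y)/g_{b,S}(y)$, which lies in $[\gamma,4\gamma]$. A row with $y\notin G_S$ responds with probability $\gamma$, and is flagged if it does. Given $S$, the row is blank with probability at least $1-4\gamma\ge\gamma$. Flag a part of this event of probability $\gamma(m_S-P_{b,S}(G_S^c))$.

Given $S$, the flag has probability $\gamma m_S$. Unflagged responses have density $2\gamma g_{0,S}$ on $G_S$. Unflagged blanks have probability $1-2\gamma P_{0,S}(G_S)-\gamma m_S$. None of these depends on $b$. $\square$

The flags are additional information, so a lower bound that allows them also holds without them. Both row laws used below have second moment at least $2I$ when $B$ exceeds a constant depending on $r$. Since $n\ge K$, Assumption 2.1 then holds with probability at least $0.99$. It therefore suffices to prove each lower bound with probability at least $0.4$, averaged over $b$ and the row factors.

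### D.4 Proof of Part (b)

Let $\delta=c_1\delta_*$ for a small constant $c_1$. Draw $\theta_1,\dots,\theta_d$ uniformly from the sphere, and let $\sigma_S$ be the smallest singular value of the $C\times r$ matrix $(\theta_j)_{j\in S}$.

If $\sigma_S\le t$, one of these vectors is within $\sqrt C\,t$ of the span of the others, which has codimension $s$. So $\Pr[\sigma_S\le t]\le Kt^s$. As $r+1>s$, we get $\mathbb E\min(1,\delta/\sigma_S)^{r+1}\le K\delta^s$. By Markov's inequality, we can fix $(2,h)$-spread directions with all $\sigma_S>0$ and
$$\mathrm{avg}_S\min(1,\delta/\sigma_S)^{r+1}\le K\delta^s. \tag{13}$$

Let $b$ be uniform on $\{0,1\}^d$, and put $u_j^b=(1-\delta b_j)\theta_j$. Every $U^b$ is spread. Let $z$ have density proportional to $(1-\|z\|/B)_+^r$.

We verify (12). We have $U_S^b=DU_S^{b'}$ with $D$ diagonal and $\|D-I\|\le2\delta$. Hence
$$U_S^b=U_S^{b'}(I+\Gamma),\qquad \Gamma=(U_S^{b'})^+(D-I)U_S^{b'},\qquad\|\Gamma\|\le t:=K\delta/\sigma_S .$$
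Suppose $t\le c$. For a large constant $K_1$, on the set $\|z\|\le B(1-K_1t)$ the density at $z$ is at most $1.1$ times the density at $(I+\Gamma)z$. The complement of this set has probability at most $Kt^{r+1}$, and $|\det(I+\Gamma)|^{-1}\le1.1$. A change of variables gives (12) with $\xi_S=K\min(1,\delta/\sigma_S)^{r+1}$. For $t>c$, this bound is trivial.

By Lemma D.1 and (13), the expected number of flagged rows is at most $K\gamma n\delta^s\le d/(8C)$. With probability at least $3/4$, at least $d/2$ columns therefore lie in no flagged set. Given the data and the flags, the bits $b_j$ of these columns are independent and uniform.

Condition also on $\hat V$. As $A$ ranges over $\mathbb R^{r\times r}$, the vector with coordinates
$$\mathbf 1\{\langle A\hat v_j,\theta_j\rangle<1-\delta/2\},\qquad j\in[d],$$
takes at most $(d+1)^{r^2}$ values, since it is determined by $d$ half-spaces in $\mathbb R^{r^2}$. If $\mathrm{err}(\hat V,U^b)\le\delta/16$, then all but $d/8$ columns have error below $\delta/2$. In that case $b$ is within Hamming distance $d/8$ of one of these vectors. By Hoeffding's inequality, this has conditional probability at most $(d+1)^{r^2}e^{-d/16}\le0.1$. Hence the error exceeds $\delta/16$ with probability at least $0.6$. $\square$

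### D.5 Proof of Part (c)

The functions $\theta\mapsto\theta(1),\dots,\theta(r),\theta(1)^3$ are linearly independent on the sphere. By the uniform law of large numbers, we can fix spread, pairwise nonparallel directions $\theta_j$ such that
$$\frac1d\sum_j\big|\langle\alpha,\theta_j\rangle+\alpha_0\theta_j(1)^3\big|\ge c\,\|(\alpha,\alpha_0)\|\qquad\text{for all }\alpha,\alpha_0. \tag{14}$$
Let $\delta=c_1/\log n$. Let $b$ be uniform on $\{0,1\}$, and put $u_j^b=(1-b\delta\,\theta_j(1)^2)\theta_j$.

For $S=\{j,l\}$,
$$|\theta_j(1)^2-\theta_l(1)^2|\le2\min_\pm\|\theta_j\pm\theta_l\|=2\sqrt2\,\sigma_S.$$
So $U_S^1=DU_S^0$, where $D$ is within $K\delta\sigma_S$ of the scalar matrix $(1-\delta\theta_j(1)^2)I$. As in Section D.4, $U_S^1=U_S^0(I+\Gamma)$, but now $\|\Gamma\|\le K\delta$ for *every* pair. Inverting $I+\Gamma$ gives the same statement with the two matrices exchanged.

Let $z$ have density proportional to $\exp\big(-8\log n\,(\|z\|/B-1/2)_+\big)$ on the ball of radius $B$. For $\|z\|\le3B/4$ and small $c_1$, the densities at $z$ and $(I+\Gamma)z$ are within a factor $1.1$. Also, $\Pr[\|z\|>3B/4]\le2^rn^{-2}$. So (12) holds with $\xi_S=2^rn^{-2}$. By Lemma D.1, with probability at least $1-K/n$ no row is flagged, and then $b$ remains uniform given the data.

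It remains to show that no $\hat V$ is accurate for both values of $b$. Suppose both errors are at most $\epsilon$. Consider the $r$ columns of $U^0$ and the first column of $U^1$. Each is within $\epsilon$ of the span of $\hat V$ in the norm $\frac1d\|\cdot\|_1$. That span has dimension at most $r$, so some combination of these $r+1$ vectors, with a unit coefficient vector, has norm at most $\sqrt{r+1}\,\epsilon$.

This combination has the form in (14) with $\|(\alpha,\alpha_0)\|\ge c\delta$. Hence $\epsilon\ge c\delta$. The error is therefore at least $c/\log n$ with probability at least $0.4$. $\square$

## E Proof of Theorem 4.2

Write $M_i\in\mathbb R^d$ for the $i$-th row of $M$. Split the rows into two halves at random. By Hoeffding's inequality, with probability tending to one, the average of $z_iz_i^\top$ over each half is within $o(1)$ of the full average. In particular, the average of $M_iM_i^\top$ over the second half is within $o(d)$ of $T$ in Frobenius norm.

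*The row space.* The first half, multiplied by $\sqrt2$, satisfies Assumption 2.1 with $\sqrt2B$ in place of $B$. It satisfies Assumption 2.2 with $C=r+1$ and $\gamma$ bounded below. Fix a small $\epsilon_1>0$. By Lemma 2.4(b), Theorem 3.1 and the proof of Corollary 3.2, with probability at least $1-\epsilon_1$ we obtain $\hat V$ and an unobserved $A$ with
$$\|\hat v_j\|\le\sqrt r,\qquad\|A\|\le K_1,\qquad\frac1d\sum_j\|u_j-A\hat v_j\|\le\epsilon_1.$$
Here $K_1$, like the constants $K$ below, does not depend on $\epsilon_1$. Condition on the column factors and on the first half.

*Imputing long rows.* Fix an integer $k$. For a row in the second half with $|S_i|\ge k$, choose $k$ of its observed entries at random. Let $\hat\zeta_i$ minimize the mean of $|\langle\zeta,\hat v_j\rangle-M_{ij}|$ over these entries, subject to $\|\zeta\|\le K_1B$. Put $\hat M_i=\hat V\hat\zeta_i$, whose entries are bounded by $K$.

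Let $\nu_i(j)$ be proportional to $p_{ij}/(1-p_{ij})$, so that $c/d\le\nu_i(j)\le K/d$. Let $G_i$ be the expectation of $\hat M_i\hat M_i^\top$ when the $k$ columns are instead drawn independently from $\nu_i$.

The vector $A^\top z_i$ is feasible and has mean absolute residual at most $K\epsilon_1$ under $\nu_i$. The standard Rademacher bound for a Lipschitz loss over a bounded Euclidean ball then shows that, under these independent draws,
$$\mathbb E\,\tfrac1d\|\hat M_i-M_i\|_1\le K(\epsilon_1+k^{-1/2}).$$
Since the entries are bounded,
$$\|G_i-M_iM_i^\top\|_F\le Kd\,(\epsilon_1+k^{-1/2})^{1/2}. \tag{15}$$

*Weighting.* Apply the Weierstrass approximation theorem to $\lambda^{-k}e^\lambda$ on $[C_-,C_+]$. It gives real weights $\phi(t)$, supported on a finite set $\{k,\dots,L\}$, such that
$$\Phi(\lambda):=\sum_t\phi(t)\,e^{-\lambda}\frac{\lambda^t}{t!}\in[1-\epsilon_1,1+\epsilon_1]\qquad\text{for all }\lambda\in[C_-,C_+].$$
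Let $\hat T$ be the average of $\phi(|S_i|)\hat M_i\hat M_i^\top$ over the second half.

Put $\lambda_i=\sum_jp_{ij}\in[C_-,C_+]$. By Le Cam's inequality, $|S_i|$ is within $C_+^2/d$ of $\mathrm{Poisson}(\lambda_i)$ in total variation. Given $|S_i|=t\le L$, the observed columns, in random order, are $t$ independent draws from $\nu_i$ conditioned to be distinct. This conditioning changes their law by at most $KL^2/d$ in total variation. Therefore
$$\big\|\mathbb E\big[\phi(|S_i|)\hat M_i\hat M_i^\top\big]-\Phi(\lambda_i)G_i\big\|_F\le K_\phi,$$
where $K_\phi$ depends on $\phi$ but not on $n$ or $d$. The summands are independent, so $\mathbb E\|\hat T-\mathbb E\hat T\|_F^2\le K_\phi d^2/n$.

Combining these bounds with (15), the expectation of $\|\hat T-T\|_F/d$ is at most
$$K(\epsilon_1+k^{-1/2})^{1/2}+K_\phi\big(d^{-1}+n^{-1/2}\big)+o(1).$$
Choose $\epsilon_1$ small and $k$ large, and then take $d$ and $n/d$ large. Markov's inequality completes the proof. $\square$
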